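# Phase Transitions in the Random Reload Cost Traveling Salesman Problem and its Linear Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the traveling salesman problem with unit reload costs, a tour of an edge-colored graph pays for each change of color. Fischer and Helmberg tested their cutting planes for the symmetric quadratic traveling salesman problem on random instances of this kind, with $n$ nodes, edge probability $p$ and $d$ colors. We analyze these instances for fixed $p$ and $np/d\to c\in(0,\infty)$. All results hold with probability tending to one. The optimal value is $(1-\ln c+o(1))\,n/\ln n$ for $c\le e$ and drops to $\Theta(\ln n)$ for $c>e$. The linear relaxation has its transition at a different point. For $c<1$ it is within a constant factor of the optimum, and for $c>1$ its value is exactly zero. It stays zero after adding all facet classes established by Fischer and Helmberg, their strengthened comb inequalities with disjoint teeth, and every valid inequality on at most $n^{1/20}$ nodes. Thus, for $1<c<e$, these inequalities cannot certify a single one of the $\Theta(n/\ln n)$ unavoidable color changes.

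**Keywords:** quadratic traveling salesman problem, reload cost model, integrality gap, random graphs, monochromatic paths

**MSC 2020:** 90C57, 90C27, 05C80

## 1 Introduction

Reload costs, introduced by Wirth and Steffan [17], describe networks in which one pays for switching between carriers. The carriers are represented by edge colors. Finding a tour of minimum reload cost [3] is a special case of the Symmetric Quadratic Traveling Salesman Problem (SQTSP), whose objective function charges pairs of consecutive edges.

Fischer and Helmberg [8] found many facets of the SQTSP polytope and tested them on randomly colored random graphs. With many colors their bounds were good. On complete graphs with five colors and 15 or 20 nodes, however, the reported bound was zero with and without the new inequalities, although the average optimum was positive [8, Table 1]. One may ask whether this is an effect of small instances, and how much could be gained by separating more inequalities.

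We answer both questions for a linear number of colors. Let $c$ be the limiting average degree of one color class. The following holds with probability tending to one, where the relaxation may contain all inequalities listed in Section 2.1.

| range | optimal value | value of the relaxation |
|---|---|---|
| $0<c<1$ | $(1-\ln c+o(1))\,n/\ln n$ | $\Theta(n/\ln n)$ |
| $1<c<e$ | $(1-\ln c+o(1))\,n/\ln n$ | $0$ |
| $c>e$ | $\Theta(\ln n)$ | $0$ |

For example, a randomly colored complete graph needs $\Theta(\ln n)$ color changes with $n/3$ colors and about $0.307\,n/\ln n$ with $n/2$ colors. The relaxation returns zero in both cases.

We know of no earlier asymptotic analysis of these instances. Reload cost cycle covers have been studied for equitable and nearly equitable 2-colorings of complete graphs [6]. Hamiltonian cycles with a prescribed color pattern have been studied in random graphs with a fixed number of colors [4]. The closest worst-case result, which improves on [7], partitions every $d$-colored complete graph into $O(d\ln d)$ monochromatic cycles when $n$ is large in terms of $d$ [10]. It gives no information when $d$ is linear in $n$.

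Section 2 describes the model and the tools taken from the literature. Section 3 determines the optimal value. The difficult case is $c>e$, because each color has bounded average degree and is far too sparse to connect a small set of leftover nodes. As in absorption arguments [7], we set aside short paths that will pick up these nodes. We choose the paths at random and show that the connections required between them are spread in the sense of [9], however the leftover depends on the choice. Section 4 treats the relaxation. For $c>1$ we construct a feasible point from long monochromatic cycles with many optional detours.

## 2 The Model and its Relaxations

### 2.1 Instances and inequalities

Fix $p\in(0,1]$ and $c\in(0,\infty)$. Let $d=d(n)$ and $q=p/d$ satisfy $nq\to c$. Independently, each pair of nodes of $V=\{1,\dots,n\}$ is absent with probability $1-p$ and otherwise receives a uniformly random color from $\{1,\dots,d\}$. A tour is a Hamiltonian cycle of the resulting graph, and $\mathrm{OPT}$ is the minimum number of color changes along a tour. These are the instances $RI_1$ of [8]. We write *whp* for "with probability tending to one" and always take $n$ sufficiently large.

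The formulation of [8] has a variable $x_{ij}\ge0$ for each pair and a variable $y_{ijk}=y_{kji}\ge 0$ for each *2-edge*, that is, each path $i,j,k$. We set $x_{ij}=0$ for absent pairs and minimize the sum of the $y_{ijk}$ for which $ij$ and $jk$ have different colors, subject to

$$\sum_j x_{ij}=2\quad\text{for all } i, \tag{1}$$

$$x_{ij}=\sum_k y_{ijk}=\sum_k y_{kij}\quad\text{for all } ij, \tag{2}$$

$$x(\delta(S))\ge2\quad\text{for } 2\le |S|\le n-2. \tag{3}$$

Here $\delta(S)$ is the cut defined by $S\subset V$. Denote the optimal value by $\mathrm{LP}_0$.

Let $x[S]$ and $y[S]$ be the sums of the respective variables with all nodes in $S$. Put

$$Y(S)=\sum_{i\in S,\ j,k\notin S}y_{ijk},\qquad r_t(S)=\sum_{\{i,k\}\subset S}y_{itk}\quad(t\notin S).$$

By (1) and (2),

$$2|S|-2x[S]=x(\delta(S))=Y(S)+2\sum_{t\notin S}r_t(S). \tag{4}$$

The following classes are taken from [8]:

$$\sum_{ij\text{ on }Z}x_{ij}-\sum_{ijk\text{ on }Z}y_{ijk}\le\lfloor |Z|/2\rfloor\quad\text{for cycles } Z, \tag{5}$$

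$$x[S]-y[S]\le\lfloor |S|/2\rfloor\quad\text{for } S\subset V, \tag{6}$$

$$x_{ij}+\sum_{k\in S}y_{ikj}+\sum_{\{k,l\}\subset T}y_{kil}\le1\quad\text{for } S\,\dot\cup\, T=V\setminus\{i,j\}, \tag{7}$$

$$Y(S)\ge2\quad\text{for } 2\le|S|<n/2, \tag{8}$$

$$Y(S)+2r_t(S)\ge2\quad\text{for } |S|\ge n/2,\ t\notin S, \tag{9}$$

$$\sum_{h=0}^k\big(x[T_h]+\rho_h\big)\le\sum_{h=0}^k|T_h|-\frac{3k+1}{2}. \tag{10}$$

In (10), $k\ge3$ is odd, and the teeth $T_1,\dots,T_k$ are pairwise disjoint. Each tooth meets both the handle $T_0$ and its complement. The term $\rho_h$ is zero or the strengthening term of [8, Section 3.3]. We only use that $\rho_h$ consists of some of the variables in $\sum_{t\notin T_h}r_t(T_h)$, and that one whole summand $r_t(T_h)$ is omitted if $|T_h|\ge n/2$.

Call an inequality *local* if it is valid for all Hamiltonian cycles of the complete graph and there is a set $R$ of at most $n^{1/20}$ nodes such that every variable in it involves at least two nodes of $R$. The remaining facet classes of [8], numbered (10), (11), (14), (17) and (27) there, are local.

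Let $\mathrm{LP}_1$ be the optimal value after adding (5)–(10) and all local inequalities. Then $0\le \mathrm{LP}_0\le\mathrm{LP}_1\le\mathrm{OPT}$.

### 2.2 Probabilistic tools

A *$q$-random* subset contains each element independently with probability $q$. In the *independent model* on $k$ colors, the color classes are independent copies of $G(n,q)$, so a pair may carry several colors. We regard this model as a $q$-random set of colored edges. McDiarmid's coupling argument [14] transfers results from it to the actual instance.

**Lemma 2.1** *Let a finite set be partitioned into classes, and give its elements probabilities that sum to at most one in each class. Let $W$ contain the elements independently with these probabilities. Let $W'$ contain at most one element of each class, with the same marginals and independently across classes. If every member of a family $\mathcal H$ meets each class at most once, then $W'$ is at least as likely as $W$ to contain a member of $\mathcal H$.*

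**Proof.** Change the sampling rule one class at a time, conditioning on the other classes. Either the event is already decided, or it asks for at least one element from a specified part of the class. Its new probability is then the sum of the probabilities in that part, which bounds the old probability from above. □

**Lemma 2.2** *Let $k=o(n)$, $s\le n$ and $s\to\infty$. Suppose that whp the independent model on $k$ colors contains at most $s$ colored paths that partition $V$ and have at most $b$ color changes in total. Single nodes count as paths. Then whp $\mathrm{OPT}\le b+2s$.*

**Proof.** Apply Lemma 2.1 with one class for each pair of nodes. Whp such paths exist in the first $k$ colors of the instance. Expose these colors, split the paths until there are exactly $s$, and orient them. Every pair not yet known to be present is present independently with probability $(p-kq)/(1-kq)\ge p/2$.

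Draw an arc from one path to another if the last node of the first is adjacent to the first node of the second. Each pair is responsible for at most two arcs. Hence this digraph can be coupled to contain a binomial random digraph with arc probability $p/4$, which is Hamiltonian whp [14]. Each added edge causes at most two changes. □

The next lemma is a form of the fragmentation step of [2, 9]. Its proof is the planting argument of [15]. A *value* of a random set is a set that it equals with positive probability.

**Lemma 2.3** *Let $A$ be a random subset of a finite set, $W$ an independent $q$-random subset, and $z>1$. Suppose that every value $A_0$ of $A$ satisfies*

$$\sum_{J\subset A_0}\Pr(J\subset A)\,(z/q)^{|J|}\le\Phi.$$

*Then, with probability at least $1-2\sqrt{\Phi z^{-b}}$, there is a value $A_1\subset A\cup W$ with $|A_1\setminus W|\le b$.*

**Proof.** Put $\delta=\sqrt{\Phi z^{-b}}$ and $f(G)=\sum_{A_1\subset G}\Pr(A=A_1)q^{-|A_1|}$. This is the density of the law of $A\cup W$ with respect to that of $W$. Hence $\Pr(f(A\cup W)\le\delta)\le\delta$.

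If $A'$ is an independent copy of $A$, the terms of $f(A\cup W)$ with $|A_1\cap A|>b$ have expected sum

$$\mathbb E\big[\mathbf 1_{|A\cap A'|>b}\,q^{-|A\cap A'|}\big]\le\Phi z^{-b}=\delta^2 .$$

Their sum exceeds $\delta$ with probability at most $\delta$. Outside these two events some other term is positive, and for this term $|A_1\setminus W|\le|A_1\cap A|\le b$. □

We also need the theorem of Frankston, Kahn, Narayanan and Park.

**Theorem 2.4** ([9, Theorem 1.6 and Remark 2.2]) *There is an absolute constant $K_0$ with the following property. Let $A$ be a random subset of a finite set, with $|A|\le n$ and $\Pr(J\subset A)\le\sigma^{|J|}$ for all $J$. If $K_0\sigma\ln n\le q'\le 1$, then a $q'$-random subset contains a value of $A$ with probability $1-o(1)$ as $n\to\infty$.*

**Observation 2.5** ([5]) *If a digraph has an arc from $U$ to $U'$ for any two disjoint $s$-sets $U,U'$, then it has a directed path that misses fewer than $2s$ nodes.*

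**Proof.** Stop a depth-first search when the finished nodes and the unvisited nodes are equally many. No arc leads from the former to the latter, and the other nodes form a path. □

## 3 The optimal value

Both upper bounds start from the same random colored path. Let $6\le k<n$ and $t=\lceil (n-1)/k\rceil$. Order $V$ uniformly at random. At fixed positions, divide the resulting path into $k$ nonempty blocks of at most $t$ edges. Assign the colors $1,\dots,k$ to the blocks by an independent uniformly random bijection. Let $H$ be the resulting set of colored edges.

**Lemma 3.1** *For $A=H$ and edge probability $c_1/n$, the hypothesis of Lemma 2.3 holds with*

$$\ln\Phi=2et\sum_{\ell=1}^{n-1}\Big(\frac{ze}{c_1}\Big)^{\ell}\Big(\frac{2e}{k}\Big)^{\lceil \ell/t\rceil-1}. \tag{11}$$

**Proof.** Here and later we use $(N-r)!/N!\le(e/N)^r$.

Let $J$ be a subset of a value of $H$, with components of $\ell_1,\dots,\ell_a$ edges. Inside these components there are $s\ge\sum_i(\lceil\ell_i/t\rceil-1)$ color changes. The event $J\subset H$ prescribes $s$ adjacencies in the order of the colors. These have probability at most $2^s(k-s)!/k!\le(2e/k)^s$.

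Given the order of the colors, there are at most $2t$ ways to position each component. A choice of positions prescribes the places of $|J|+a$ nodes. Therefore

$$\Pr(J\subset H)\Big(\frac{zn}{c_1}\Big)^{|J|}\le\prod_{i=1}^a\omega(\ell_i),\qquad \omega(\ell)=\frac{2et}{n}\Big(\frac{ze}{c_1}\Big)^{\ell}\Big(\frac{2e}{k}\Big)^{\lceil\ell/t\rceil-1}.$$

A Hamiltonian path has at most $n$ subpaths of each length. The sum over $J$ is thus at most $\prod_\ell(1+\omega(\ell))^n\le\Phi$. □

### 3.1 Many colors

**Theorem 3.2** *For $0<c\le e$, whp $\mathrm{OPT}=(1-\ln c+o(1))\,n/\ln n$.*

**Proof.** For $1\le k=O(n/\ln n)$, the expected number of tours with at most $k$ changes is at most

$$n!\binom nk d^kq^n=\exp\big(n(\ln c-1)+k\ln n+o(n)\big).$$

This proves the lower bound.

For the upper bound fix $c_1\in(0,c)$ and $\varepsilon\in(0,1)$. Put

$$t_0=\Big\lfloor\frac{(1-\varepsilon)\ln n}{1-\ln c_1}\Big\rfloor,\qquad k=\Big\lceil\frac{n-1}{t_0}\Big\rceil,\qquad z=2^{1/t}.$$

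Then $t\le t_0$ and $(ze/c_1)^t\le2n^{1-\varepsilon}=o(k)$. Grouping the terms of (11) by $\lceil\ell/t\rceil$ gives $\ln\Phi=O(t^2n^{1-\varepsilon})$.

For $b=\lceil n^{1-\varepsilon/2}\rceil$ we get $\Phi z^{-b}\to0$. By Lemma 2.3, whp the independent model contains all but at most $b$ edges of some value of $H$. These edges form at most $b+1$ paths with fewer than $k$ changes. Lemma 2.2 gives $\mathrm{OPT}\le k+2b+2$. Now let $\varepsilon\to0$ and $c_1\to c$. □

### 3.2 Few colors

For $c>e$ we first cover almost all nodes. One application of Lemma 2.3 leaves segments that are just too short to be joined by additional random edges. We therefore apply it twice. Two rounds of this kind also appear in [12]. Here we shortcut the missing subpaths between the rounds.

**Lemma 3.3** *Fix $c_0>e$, let $nq\ge c_0$ and put $k=\lceil\ln n\rceil$. Whp the independent model on $k$ colors contains at most $k$ disjoint monochromatic paths that cover all but $O(nk^{-1/20})$ nodes.*

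**Proof.** The model contains the union of independent random sets $W_1,W_2,W_3$ with probabilities $c_1/n$, $\varepsilon/n$, $\varepsilon/n$, for some constants $c_1>e$ and $\varepsilon>0$.

*Step 1.* Choose a constant $z>1$ with $ze<c_1$. Then (11) is $O(n/k)$. Take $b=Cn/k$ with $C$ large. By Lemma 2.3 and Markov's inequality, whp $W_1$ has the following property: with probability at least $1/2$ over $H$, there is a value $H_1\subset H\cup W_1$ with $|H_1\setminus W_1|\le b$. Fix such a $W_1$, condition $H$ on this event, and choose $H_1$ as a function of $H$.

The components of $H_1\setminus W_1$ are colored subpaths of both $H_1$ and $H$. Call a component *short* if it is monochromatic and has at most $\sqrt k$ edges. At most $k+b/\sqrt k$ components are not short. For each short component take the edge between its two ends, in the color of the component. These edges form a colored matching $M$ with $|M|\le b$.

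*Step 2.* If $J\subset M$, then the ends of each edge of $J$ lie at distance at most $\sqrt k$ in the block of $H$ that has its color. Given the order of the colors, this leaves at most $2t\sqrt k$ pairs of positions for each edge. Allowing a factor $2$ for the conditioning, we obtain for nonempty $J$

$$\Pr(J\subset M)\le2\Big(\frac{2e^2t\sqrt k}{n^2}\Big)^{|J|}\le\Big(\frac{C'}{n\sqrt k}\Big)^{|J|}.$$

Lemma 2.3 therefore applies to $M$ and $W_2$ with $z=2$ and $\ln\Phi=O(b/\sqrt k)$. Whp some value of $M$ has only $O(b/\sqrt k)$ edges outside $W_2$.

Take a path $H_1$ that gives this value. Replace each short component by its matching edge if that edge lies in $W_2$. Delete the edges and interior nodes of all other components, and delete the nodes at which the color changes. This leaves $O(nk^{-3/2})$ disjoint monochromatic paths in $W_1\cup W_2$. They cover all but $O(n/k)$ nodes.

*Step 3.* Put $\Lambda=\lceil k^{1.4}\rceil$, $h=\lceil k^{1.35}\rceil$ and $s=\lceil nk^{-2.45}\rceil$. Cut the paths into oriented pieces of exactly $\Lambda$ nodes, discarding $O(nk^{-0.1})$ nodes. For two pieces of the same color, draw an arc if $W_3$ has an edge of that color between the last $h$ nodes of the first piece and the first $h$ nodes of the second.

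The probability that some two disjoint $s$-sets of pieces of one color have no arc from the first set to the second is at most

$$4^{n/\Lambda}\exp(-\varepsilon h^2s^2/n)\le\exp\big(2nk^{-1.4}-\varepsilon nk^{-2.2}\big)$$

if all pieces are counted together. This count is too crude, so we count within each color. The pieces of one color come from one block of $H_1$, so there are at most $(t+1)/\Lambda=O(nk^{-2.4})$ of them. The probability is therefore at most

$$k\exp\big(O(nk^{-2.4})-\varepsilon nk^{-2.2}\big)=o(1).$$

By Observation 2.5, in each color all but $2s$ pieces can be joined into one path, at a loss of at most $2h$ nodes per piece. The total loss is at most $2sk\Lambda+2hn/\Lambda=O(nk^{-1/20})$. □

**Theorem 3.4** *For every $c>e$ there is a constant $K_1$ such that whp*

$$(1-o(1))\frac{\ln n}{c}\le\mathrm{OPT}\le K_1\ln n .$$

**Proof.** We begin with the lower bound. Whp every color class has maximum degree at most $\ln n$. Fix $\varepsilon\in(0,1)$ and a set of $k=\lfloor(1-\varepsilon)\ln n/c\rfloor$ colors. In the union of these colors, repeatedly reveal the edges at a node that has not been tested and is not adjacent to a tested node. Each tested node is isolated with conditional probability at least $(1-kq)^n=n^{-1+\varepsilon-o(1)}$. Under the degree bound there are at least $n/(1+k\ln n)$ tests.

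So the probability that the degree bound holds and no node is isolated is at most $\exp(-n^{\varepsilon-o(1)})$. There are only $\exp(O(\ln^2n))$ sets of $k$ colors. Hence whp every tour uses more than $k$ colors, and so has more than $k$ changes.

For the upper bound, by Lemma 2.2, it suffices to partition $V$ into $O(\ln n)$ monochromatic paths in the independent model. From now on put

$$k=\lceil K\ln n\rceil,\qquad m=\Big\lfloor\frac{n}{k(\ln n)^{1/30}}\Big\rfloor,\qquad\theta=\frac mn .$$

The constant $K$ will be chosen at the end. The letter $C$ denotes constants that do not depend on $K$.

*Step 1: random connectors.* Take $2k$ colors. Each contains the union of a copy of $G(n,2/n)$ and an independent *reserve graph* $G(n,1/(2n))$.

By [13, Corollary 1] there are constants $\gamma,\Delta>0$ such that $G(n,2/n)$ whp contains an expander in the following sense. It has at least $\gamma n$ nodes and maximum degree at most $\Delta$, and every set $U$ of at most half its nodes has at least $\gamma|U|$ outside neighbors. By Markov's inequality, whp at least $k$ of our colors contain such an expander. Number these colors $1,\dots,k$ and fix the expanders.

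Consider the stationary lazy random walk $X_0,X_1,\dots$ on one of them. Its stationary law satisfies $\pi(v)\le C/n$. By Cheeger's inequality its nontrivial eigenvalues lie in $[0,\lambda]$ for a constant $\lambda<1$. Choose $\tau=O(\ln\ln n)$ with $\lambda^\tau\le\theta$. Then for every set $U$,

$$\Pr(X_0\in U,\ X_\tau\in U)\le\pi(U)^2+\theta\pi(U). \tag{12}$$

In each of the $k$ colors we choose $m$ oriented paths, called *connectors*, one after another. To choose one, sample $X_0,\dots,X_\tau$ conditioned on $X_0\ne X_\tau$ and on avoiding all earlier connectors of all colors. Then take a path from $X_0$ to $X_\tau$ within the walk.

The condition has probability $1-o(1)$. Indeed, (12) for single nodes gives $\Pr(X_0=X_\tau)=o(1)$, and the walk meets an earlier connector with probability at most $C(\tau+1)^2km/n=o(1)$. Let $Q$ be the resulting system of $km$ disjoint connectors. It covers $o(n)$ nodes.

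**Claim 1** *Let $U_1,\dots,U_k\subset V$. The probability that, for every $j$, all nodes of $U_j$ are ends of connectors of color $j$ is at most $(C\theta)^{\sum_j|U_j|}$.*

*Proof of Claim 1.* We may assume $|U_j|\le2m$. For a connector of color $j$, let $\xi$ be the number of its ends in $U_j$. Given the earlier connectors, $\Pr(\xi\ge1)\le C|U_j|/n$, and $\Pr(\xi=2)\le C\theta|U_j|/n$ by (12). Hence the conditional expectation of $\theta^{-\xi}$ is at most $1+2C|U_j|/m$. Multiplying over all connectors gives

$$\mathbb E\,\theta^{-\sum\xi}\le\exp\Big(2C\sum_j|U_j|\Big).$$

On the event in question $\sum\xi=\sum_j|U_j|$, so Markov's inequality proves the claim.

*Step 2: the other nodes.* Take $\lceil\ln n\rceil$ further colors, independent of everything above. Call $Q$ *good* if at most $\lceil\ln n\rceil$ monochromatic paths in these colors partition the nodes outside $Q$, apart from a set $L(Q)$ of at most $km/4$ nodes.

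Apply Lemma 3.3 to the $(1-o(1))n$ nodes outside $Q$. Since $1/20>1/30$, each fixed $Q$ is good with probability $1-o(1)$, uniformly in $Q$. So whp the further colors are such that $Q$ is good with probability at least $1/2$. Fix these colors, condition $Q$ on being good, and choose $L(Q)$ as a function of $Q$.

*Step 3: the required connections.* Arrange the connectors of each color in a uniformly random order. This creates $k(m-1)$ gaps between consecutive connectors. Assign the nodes of $L(Q)$ to distinct gaps uniformly at random.

A *joint* is a tuple $(i,j,w,u,v)$ consisting of a type $i\in\{1,2\}$, a color $j\le k$ and distinct nodes $w,u,v$. Type 1 stands for the edge $wu$ in color $j$, with $v$ serving only as a label. Type 2 stands for the path $u,w,v$ in color $j$.

Consider a gap of color $j$ from the end $a$ of one connector to the start $a'$ of the next. If it received a node $w$, record the joint $(2,j,w,a,a')$. Otherwise record $(1,j,a,a',v)$, where $v\notin\{a,a'\}$ is chosen uniformly and independently. Let $A$ be the set of recorded joints. If the reserve graphs contain the edges of all joints of some value of $A$, then $V$ is partitioned into at most $k+\lceil\ln n\rceil$ monochromatic paths.

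**Claim 2** *Every set $J$ of joints satisfies $\Pr(J\subset A)\le\big(C/(kn^2)\big)^{|J|}$.*

*Proof of Claim 2.* Let $J$ be contained in a value of $A$, with $b_i$ joints of type $i$ and $b=b_1+b_2\ge1$. Then $J$ prescribes $2b$ distinct connector ends together with their colors. By Claim 1 and the conditioning in Step 2, this has probability at most $2(C\theta)^{2b}$.

Given $Q$, the prescribed successions of connectors have probability at most $(e/m)^b$. Given also the orders, $b_2$ prescribed nodes fall into prescribed gaps with probability at most $(2/(km))^{b_2}$, whatever the set $L(Q)$ is. The labels contribute $(n-2)^{-b_1}$. Since $\theta^2/m=m/n^2$, the product is at most

$$\Big(\frac{Cm}{n^3}\Big)^{b_1}\Big(\frac{C}{kn^2}\Big)^{b_2}.$$

As $m\le n/k$, the claim follows.

*Step 4: the reserve graphs.* Choose $K$ so large that $K_0C\ln n/k\le1/100$, with $C$ from Claim 2. By Theorem 2.4, a $1/(100n^2)$-random set of joints whp contains a value of $A$.

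Group the joints into classes according to $(j,w)$. Every value of $A$ meets each class at most once. For every $(j,w)$ take an independent $1/(4n)$-random subset of $V\setminus\{w\}$ and join $w$ to its elements in color $j$. The resulting graphs have independent edges of probability at most $1/(2n)$, so they can be coupled to lie in the reserve graphs.

Each of these subsets has at least two elements with probability tending to $1-\frac54e^{-1/4}>1/50$. In that case select a uniformly random type and a uniformly random ordered pair $u\ne v$ from the subset. This selects at most one joint per class, independently across classes. Each joint is selected with probability at least $1/(100n^2)$, and its edges then lie in the reserve graphs. By Lemma 2.1 the selected joints whp contain a value of $A$. □

## 4 The value of the relaxation

The relaxation can cover nodes at no cost by fractions of monochromatic cycles. Its behavior therefore changes at $c=1$, where the color classes acquire giant components.

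### 4.1 Subcritical color classes

**Theorem 4.1** *For $0<c<1$, whp $\mathrm{LP}_0$ and $\mathrm{LP}_1$ are both $\Theta(n/\ln n)$.*

**Proof.** By Theorem 3.2 it suffices to bound $\mathrm{LP}_0$ from below. Component sizes in a subcritical random graph have exponential tails [11]. So whp every monochromatic component has at most $C\ln n$ nodes. Call a node *free* if it lies on no monochromatic cycle and each monochromatic component containing it has at most one cycle.

**Claim** *Whp there are $\Omega(n)$ free nodes.*

*Proof of the claim.* A component with two cycles contains a path with two additional edges, one at each end. The expected number of such monochromatic subgraphs is at most $d\sum_v v^2n^vq^{v+1}=O(1)$. So whp these components cover $o(n)$ nodes.

The expected number of monochromatic $\ell$-cycles through a given node is at most $\frac p2(nq)^{\ell-1}$, and it tends to $\frac p2c^{\ell-1}$ for fixed $\ell$. Fix $r$ and put $\mu_r=\frac p2\sum_{\ell=3}^rc^{\ell-1}$. Count the monochromatic cycles of length at most $r$ that meet a given set of one or two nodes. The factorial moments of this count tend to the powers of $\mu_r$ or $2\mu_r$, respectively. Indeed, a repeated color or any additional coincidence of nodes costs a factor $O(1/n)$.

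The counts are thus asymptotically Poisson. By Chebyshev's inequality, whp $(e^{-\mu_r}+o(1))n$ nodes lie on no such cycle. The numbers $\mu_r$ are bounded. The expected fraction of nodes on longer monochromatic cycles tends to zero as $r\to\infty$, uniformly for large $n$. Markov's inequality now proves the claim.

Let $(x,y)$ be feasible with cost $\zeta$. Form a network whose vertices are the ordered pairs $(i,j)$. For each monochromatic 2-edge $ijk$, in both orientations, send flow $y_{ijk}$ from $(i,j)$ to $(j,k)$. By (2) we can add flow from a source and to a sink so that $(i,j)$ has throughput $x_{ij}$. Since $\sum x_{ij}=\sum y_{ijk}=n$, the source sends $2\zeta$.

Decompose the flow into simple paths and circuits. A circuit is a monochromatic closed walk without immediate reversals. In a component with at most one cycle such a walk stays on that cycle, so circuits avoid the free nodes. A path through a pair $(i,j)$ with $i$ free stays in a component with at most $C\ln n$ edges, so it visits at most $2C\ln n$ pairs. The pairs $(i,j)$ with $i$ free have total throughput $\Omega(n)$. Hence $2\zeta\cdot2C\ln n=\Omega(n)$. □

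### 4.2 Supercritical color classes

Short monochromatic cycles would make it easy to adjust the degrees, but (9) and the local inequalities can cut off mixtures of short cycles. We use long cycles that can be modified locally instead.

A *necklace* consists of disjoint cycles $B_1,\dots,B_m$, called *beads*, together with $m$ further edges, called *links*. Each bead has two distinct *marked* nodes, its entry and its exit. The links join the exit of each bead to the entry of the next, cyclically. A bead offers two routes from its entry to its exit, and choosing one route in each bead gives a cycle.

**Lemma 4.2** *For $c>1$ there are constants $\kappa,\kappa'>0$ such that $G(n,q)$ whp contains a necklace with the following properties. It has between $n^{3/4}$ and $3n^{3/4}$ beads. Every bead $B$ satisfies $\kappa\ln n\le|B|\le\kappa'\ln n$. The numbers of interior nodes of its two routes differ by at least $|B|/2$.*

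**Proof.** The graph contains the union of $G(n,c_1/n)$ and two copies of $G(n,\varepsilon/n)$, all independent, for some $c_1>1$ and $\varepsilon>0$. There are constants $\alpha,\delta>0$ such that the first graph whp has the following properties.

- Its giant component has at least $\alpha n$ more edges than nodes [11].
- Any $\delta n$ nodes meet at most $\alpha n/2$ edges [13, Proposition 2].
- For $\kappa=1/(2\ln c_1)$, the cycles shorter than $\kappa\ln n$ cover $o(n)$ nodes. This follows from Markov's inequality.

Delete the nodes of these short cycles. As long as at most $\delta n$ nodes have been deleted, the rest of the giant component has average degree at least $2+\alpha$. By the Moore bound [1] it then has a cycle of length at most $\kappa'\ln n$. Repeatedly removing such cycles gives $P=\Omega(n/\ln n)$ disjoint cycles of admissible length.

On each of them choose two adjacent disjoint segments of $\lfloor\kappa\ln n/8\rfloor$ nodes, an entry zone and an exit zone. Draw an arc between two cycles if the second graph joins the exit zone of the first to the entry zone of the second. Since $4^P\exp(-\Omega(P^2\ln^2n/n))=o(1)$, Observation 2.5 applies whp with $s=\lfloor P/4\rfloor$. In particular there is a directed path through $\lfloor3n^{3/4}\rfloor$ cycles.

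The third graph whp supplies an arc from the last quarter of this path to its first quarter, which closes a necklace. In each bead one route has at most $|B|/4$ interior nodes and the other has at least $3|B|/4$. □

**Theorem 4.3** *For $c>1$, whp $\mathrm{LP}_0=\mathrm{LP}_1=0$.*

**Proof.** We work in the independent model on $\lceil n^{3/8}\rceil$ colors. We construct a feasible point of cost zero that uses each pair in at most one color. By Lemma 2.1 this suffices.

Whp at least half of the colors contain a necklace as in Lemma 4.2. In each of these choose one uniformly at random, and condition on the isomorphism types. By symmetry, the chosen necklaces $N_1,\dots,N_g$ are placed in $V$ independently and uniformly. Each has $|N_j|=\Theta(n^{3/4}\ln n)$ nodes.

Define $a_j\in\mathbb R^V$ to be $1$ on the marked nodes of $N_j$, $1/2$ on its other nodes and $0$ elsewhere. For a bead $B$, let $b_B$ be $1$ on the interior of its longer route, $-1$ on the interior of its shorter route and $0$ elsewhere. Put

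$$X_j=\sum_{B\text{ in }N_j}b_Bb_B^T,\qquad D=\frac1n\sum_j\mathbf 1^Ta_j=\Theta(n^{1/8}\ln n),\qquad L=\kappa'\ln n,\qquad\eta=n^{-1/20}.$$

Let $\Gamma_j$ be the 0-1 matrix of the pairs at distance one or two in $N_j$. Its rows have at most nine ones. In each bead fix three consecutive interior nodes of the longer route, called its *test triple*. We *discard* $N_j$ if it shares an edge with some $N_i$, $i<j$, and *retain* it otherwise.

**Claim 1** *Whp the following hold.*

1. *$|\sum_ja_j(v)-D|\le\eta D/2$ for every node $v$.*
2. *Every node lies on at most $\ln^4n$ discarded necklaces.*
3. *Both $\sum_jX_j$ and $\sum_j\Gamma_j$ are within $o(\eta D)$ of their expectations in spectral norm.*
4. *No pair of nodes is at distance at most two in three different necklaces.*
5. *For all $i\ne j$, some link of $N_j$ has both ends among the marked nodes of $N_i$.*
6. *For any sets $S_1,S_2,S_3$ of at least $n/200$ nodes each, $\Omega(n^{9/8})$ test triples of retained necklaces lie in $S_1\times S_2\times S_3$.*

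*Proof of Claim 1.* Item 1 is Chernoff's bound. It implies that the union of the necklaces has maximum degree $O(D)$.

For item 2, expose the necklaces in order and stop if this degree bound fails. Given the earlier ones, $N_j$ contains $v$ and is discarded with probability $O\big(\frac{|N_j|}{n}\cdot\frac{|N_j|D}{n}\big)$. These bounds sum to $O(\ln^3n)$. Domination by independent trials and a union bound over $v$ give item 2.

For item 3 we use the matrix Bernstein inequality [16, Theorem 1.4]. For independent centered symmetric $n\times n$ matrices $Z_j$ of norm at most $\varrho$, with $\sigma^2=\|\sum_j\mathbb EZ_j^2\|_2$, it states that

$$\Pr\Big(\Big\|\sum_jZ_j\Big\|_2\ge s\Big)\le2n\exp\Big(-\frac{s^2}{2\sigma^2+2\varrho s/3}\Big).$$

The matrices $X_j$ and $\Gamma_j$ have norm at most $L$ and vanish outside the nodes of $N_j$. After centering we thus have $\varrho\le2L$ and $\sigma^2\le L^2\sum_j|N_j|/n\le2L^2D$. The deviation is whp $O(L\sqrt{D\ln n})=o(\eta D)$.

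Item 4 fails with probability at most $n^2\cdot O(D/n)^3=o(1)$.

For item 5, fix $N_i$ and expose $\lfloor n^{3/4}/4\rfloor$ links of $N_j$ in turn. Each has both ends marked in $N_i$ with conditional probability at least $n^{-1/2}$. The failure probability for this pair $i,j$ is $\exp(-\Omega(n^{1/4}))$.

For item 6, fix the three sets and expose all test triples in turn. There are at least $n^{9/8}/2$ of them, and each lies in the product with conditional probability at least $400^{-3}$. Chernoff's bound gives failure probability $\exp(-\Omega(n^{9/8}))$, which allows a union bound over the $8^n$ choices of sets. By item 2, discarding removes at most $n\ln^4n$ triples. This proves Claim 1.

From now on $\sum'$ denotes a sum over the retained necklaces.

**Claim 2** *There is $u\in\mathbb R^V$ with $\sum'(a_j+X_ju)=D\mathbf 1$ and $\max_B|b_B^Tu|=o(1)$.*

*Proof of Claim 2.* Put $s_1=\sum_B(\mathbf 1^Tb_B)^2$ and $s_2=\sum_B\|b_B\|_2^2$, summing over the beads of all necklaces. By Lemma 4.2, $s_2\le s_1\le Ls_2$ and $s_2=\Theta(nD)$. By symmetry, $M=\sum_j\mathbb EX_j$ equals $\alpha I+\beta\mathbf 1\mathbf 1^T$, where

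$$\alpha+\beta=\frac{s_2}n,\qquad\beta=\frac{s_1-s_2}{n(n-1)}\ge0 .$$

Hence $\alpha=\Theta(D)$. From $M^{-1}=\alpha^{-1}\big(I-\frac{\beta}{\alpha+\beta n}\mathbf 1\mathbf 1^T\big)$ we get $\|M^{-1}\|_2\le1/\alpha$ and $\|M^{-1}\|_\infty\le2/\alpha$. Here $\|\cdot\|_\infty$ is the maximum absolute row sum.

Let $X=\sum'X_j$, $E=I-M^{-1}X$ and $f=D\mathbf 1-\sum'a_j$. The discarded matrices $X_j$ sum to a symmetric matrix with absolute row sums at most $L\ln^4n$. So items 1–3 give

$$\|E\|_2\le\eta,\qquad\|E\|_\infty=O(L),\qquad\|M^{-1}f\|_\infty=O(\eta).$$

The vector $u=\sum_{i\ge0}E^iM^{-1}f$ solves $Xu=f$. Estimate the terms with $i\le10$ in the maximum norm and the others in the Euclidean norm. This gives

$$\|u\|_\infty=O(\eta L^{10})+O(\eta^{12}\sqrt n)=O(\eta L^{10}).$$

Thus $|b_B^Tu|\le L\|u\|_\infty=o(1)$, which proves Claim 2.

In each retained necklace choose a random cycle by taking, independently in each bead $B$, the longer route with probability $\frac12+b_B^Tu$. The cycle in $N_j$ contains $v$ with probability $(a_j+X_ju)(v)$. Give each possible cycle a weight equal to its probability divided by $D$, and let $(x,y)$ be the weighted sum of the incidence vectors.

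By Claim 2 the cycles through any node have total weight one. So $(x,y)$ satisfies (1) and (2), and it has cost zero. It remains to check the inequalities. A *visit* to a set $S$ is a cycle together with one of its nodes in $S$. The visits to $S$ have total weight $|S|$.

*Inequalities (5) and (7).* The retained necklaces are edge-disjoint, so $x_{ij}\le1/D$. This implies (5). A cycle of length at least five contributes at most one to the left side of (7), and it contributes only if it contains $i$. This implies (7).

*Inequalities (3), (6) and (8).* First let $2\le|S|\le n/200$. The off-diagonal entries of $\sum_j\mathbb E\Gamma_j$ are at most $18D/(n-1)$. By item 3, the visits to $S$ that have another node of $S$ within two steps have weight at most

$$\frac1D\,\mathbf 1_S^T\Big(\sum_j\Gamma_j\Big)\mathbf 1_S\le\Big(\frac{19|S|}n+\eta\Big)|S|\le\frac{|S|}{10}.$$

The other visits have weight at least $1.8$. They have no neighbor in $S$, and each contributes two 2-edges to $Y(S)$.

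For $|S|>n/200$ we use item 6. Each retained test triple has $y$-value at least $1/(3D)$. Hence $y[S]=\Omega(n/\ln n)$, and also $Y(S)=\Omega(n/\ln n)$ if $|S|\le n/2$. Together the two cases give

$$Y(S)\ge3\quad\text{for }2\le|S|\le n/2. \tag{13}$$

This proves (8), and (3) follows by (4). In both cases the visits with zero or two neighbors in $S$ have weight at least one. The remaining visits have weight exactly $2(x[S]-y[S])$. So $x[S]-y[S]\le(|S|-1)/2$, which proves (6). For $|S|\le1$, (6) is trivial.

*Inequalities (9).* Suppose first that every cycle meets $S$. On a cycle through $t$, either both neighbors of $t$ are in $S$, or $t$ lies in a maximal segment of at least two nodes outside $S$. In both cases the cycle contributes at least two to the left side. The cycles through $t$ have weight one, so (9) holds.

Otherwise all marked nodes of some necklace lie outside $S$. By item 5 every cycle then has a link outside $S$. So every cycle that meets $S$ contributes at least two to $Y(S)$. These cycles have weight at least $|S|/\max_j|N_j|\ge1$, and (9) holds again.

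*Inequalities (10).* If $|T_h|<n/2$, then (4) and (13) give $x[T_h]+\rho_h\le|T_h|-3/2$. Otherwise (4) and (9) give $x[T_h]+\rho_h\le|T_h|-1$. At most one tooth has $n/2$ or more nodes. The left side of (10) is therefore at most

$$\sum_h|T_h|-2-\tfrac32(k-1)=\sum_h|T_h|-\frac{3k+1}2 .$$

*Local inequalities.* Let $|R|\le n^{1/20}$, and call a variable *relevant* if it involves at least two nodes of $R$. By item 4, the cycles that use a relevant variable have total weight at most $|R|^2/D\le1$.

Each such cycle has at least $n^{3/4}$ nodes, so it has an edge at distance at least three from $R$ along the cycle. Insert all missing nodes into this edge, keeping the inserted nodes of $R$ at mutual distance at least three. This gives a Hamiltonian cycle of the complete graph with the same relevant variables. There is also a Hamiltonian cycle that uses no relevant variable, and we give it the remaining weight. On the relevant variables, $(x,y)$ thus agrees with a convex combination of Hamiltonian cycles. So it satisfies every local inequality. □

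**Remark 4.4** In the instances $RI_2$ of [8], a color change costs between 1 and 10. This multiplies each of $\mathrm{OPT}$, $\mathrm{LP}_0$ and $\mathrm{LP}_1$ by a factor between 1 and 10. The orders of magnitude and both transition points are therefore the same for $RI_2$.

We have not determined the value of the relaxation at $c=1$, the order of $\mathrm{OPT}$ at $c=e$, or the leading constant for $c>e$. It also remains open whether a semidefinite relaxation of polynomial size can certify $\Omega(n/\ln n)$ color changes for $1<c<e$.
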